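\documentclass[prx,twocolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tB}{\tilde{B}}

\begin{document}

\title{A Free-Lunch Theorem for Universal Continuous Variable Compiling:\\ $m+1$ Coherent States Suffice at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian unitary on $m$ modes can be learned from $O(m)$ coherent states, whereas for universal circuits the training set is expected to grow with the energy or the number of gates. Here we prove that it need not grow at all. Every circuit of Gaussian and cubic phase gates, of any depth, is determined among all such circuits by its action on $m+1$ arbitrarily weak coherent states, and $m$ states never suffice. The reason is a rigidity theorem: such a circuit can preserve the vacuum only if it is a passive interferometer. The result survives imperfect training. For circuits whose Heisenberg action has degree $d$, the worst-case error below a photon cutoff is at most a polynomial prefactor times the training cost raised to a power $1/\mathrm{poly}(d)$, and this form of the exponent is necessary. At fixed $d$, polynomially many heterodyne shots on the same $m+1$ states therefore suffice. We further show that the other standard universal gate set behaves differently. Kerr circuits require more than $m(m+1)/2$ coherent states, and no finite number suffices once vacuum ancillas are allowed.
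\end{abstract}
\maketitle

\section{Introduction}

In quantum compiling, a hypothesis circuit is trained to agree with a target unitary on a set of input states~\cite{khatri,arrazola}. For continuous variable (CV) hardware the natural inputs are coherent states, which a laser supplies directly. A basic question is how many different coherent states are needed before agreement on the training set forces agreement everywhere.

Volkoff, Holmes and Sornborger~\cite{vhs} studied this question through No-Free-Lunch (NFL) theorems. They concluded that $2m$ coherent states suffice for an $m$-mode Gaussian unitary, and anticipated that general operations require a number that grows with the energy. However, they also observed numerically that two coherent states were enough to learn a single-mode Kerr gate. Their work leaves open whether a Gaussian-sized training set can serve for a universal family of circuits. It also asks for theorems that allow for imperfect training and for heterodyne data.

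For qubits no such small training set exists. Every unitary is a finite circuit, so without a reference system the training states must span the Hilbert space~\cite{poland,sharma}. Generalization bounds avoid this by letting the training set grow with the number of trainable gates~\cite{caro}. In the CV setting, $m$ coherent states determine a passive interferometer~\cite{vs}, and Gaussian unitaries can be learned in polynomial time~\cite{fanizza}. Beyond the Gaussian class, Zhao and Zhuang~\cite{zz} gave protocols with polynomial query complexity for circuits containing either a constant number of local non-Gaussian gates or one layer of them preceded by passive optics. For arbitrary processes, uniqueness and stability are known when the training data consist of a continuum of coherent states~\cite{lobino,pereira}. To our knowledge, no finite set of coherent states has been shown to determine all circuits over a universal gate set.

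In this paper we show that $m+1$ coherent states do so for the universal set of Gaussian and polynomial phase gates~\cite{lb,gkp}, which includes the cubic phase gate. This is exactly the number needed for Gaussian unitaries alone. We place no restriction on depth, connectivity or gate strength, we do not assume that the target is generic, and the hypothesis may use ancillas. We then prove a quantitative version for imperfect training and deduce a sample complexity bound for heterodyne detection. Finally, we prove that the theorem fails if Kerr gates replace the phase gates. The size of the training set thus depends on which universal gate set is used. The results for perfect training are collected in Table~\ref{tab:nfl}.

Section~\ref{sec:back} fixes the learning problem and the class of circuits. Section~\ref{sec:exact} treats perfect training, and Section~\ref{sec:robust} imperfect training. Section~\ref{sec:kerr} contains the NFL theorem for Kerr circuits, and Section~\ref{sec:disc} discusses what remains open. The longer estimates are given in the appendices.

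\begin{table*}[t]
\caption{Number of distinct training states needed to determine an $m$-mode circuit of unrestricted depth}
\label{tab:nfl}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
Non-Gaussian gates & Vacuum ancillas & Training states & Number & Result\\
\hline
Polynomial phase & Any number & coherent & $m+1$ & Theorem~\ref{th:exact}\\
Polynomial phase & None & non-Gaussian product & $1$ & Corollary~\ref{cor:one}\\
Kerr ($m\ge2$) & None & coherent & $>m(m+1)/2$ & Theorem~\ref{th:kerr}(a)\\
Kerr & Any number & coherent & infinite & Theorem~\ref{th:kerr}(b)\\
\hline
\end{tabular}
\end{table*}

\section{Background}\label{sec:back}

\subsection{Compiling with coherent states}

We consider $m$ modes with annihilation operators $a_i$, number operators $\hat n_i=a_i^\dagger a_i$ and $\hat N=\sum_i\hat n_i$. Coherent states are written $\ket{\alpha}=\cD(\alpha)\ket{0}$ with $\alpha\in\mathbb{C}^m$. Let $\cF_n$ be the space of vectors with at most $n$ photons, $\Pi_n$ its projector, and $\cF=\bigcup_n\cF_n$. Thus $\cF_n$ consists of the vectors $p(a^\dagger)\ket0$ with $p$ a polynomial of degree at most $n$.

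For a finite set $S\subset\mathbb{C}^m$, the averaged coherent state cost~\cite{vhs} of a hypothesis $V$ for a target $U$ is
\begin{equation}
C_S(V,U):=1-\frac1{|S|}\sum_{\alpha\in S}|\bra{\alpha}V^\dagger U\ket{\alpha}|^2 .
\end{equation}
We measure generalization by the worst-case risk below a photon cutoff $n\ge1$,
\begin{equation}
R_n(V,U):=\max_{\phi\in\cF_n,\,\|\phi\|=1}\left(1-|\bra{\phi}V^\dagger U\ket{\phi}|^2\right).
\end{equation}
For perfect training we also allow $V$ to act on $m'$ ancilla modes, which start in the vacuum and are discarded. We say that $V$ \emph{reproduces} $U$ on $\phi$ if $V(\phi\otimes\ket0)=U\phi\otimes g$ for some ancilla vector $g$, which may depend on $\phi$. For $m'=0$, reproducing $U$ on the states of $S$ means $C_S(V,U)=0$.

\subsection{Polynomial circuits}

Let $\cA_d$ be the space of operators
\begin{equation}
X=\sum_{|\mu|+|\nu|\le d}c_{\mu\nu}\,a^{\dagger\mu}a^{\nu},
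\end{equation}
where $\mu,\nu$ are multi-indices, and put $|X|:=\sum|c_{\mu\nu}|$. All identities between unbounded operators are understood on Schwartz space. We call a unitary $U$ \emph{polynomial} if it maps Schwartz space onto itself and, for some $d$ and all $i$,
\begin{equation}\label{eq:poly}
U^\dagger a_iU\in\cA_d\quad\text{and}\quad Ua_iU^\dagger\in\cA_d .
\end{equation}
We write $U\in\cP_m(d,\Lambda)$ if, in addition, all the operators in \eqref{eq:poly} satisfy $|\cdot|\le\Lambda$. Throughout, $d\ge2$ and $\Lambda\ge1$.

Polynomial unitaries form a group. It contains the Gaussian unitaries and the phase gates $e^{if(q)}$, where $f$ is a real polynomial in the position quadratures, and hence every finite circuit of these gates. A circuit with $\ell$ layers of cubic phase gates between arbitrary Gaussian unitaries has degree $d\le2^\ell$. At fixed $\ell$, its $\Lambda$ is polynomial in $m$ and in the largest cubicity, displacement or symplectic matrix entry.

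We use the following elementary facts. An operator $X\in\cA_d$ changes photon numbers by at most $d$, and $|X^\dagger|=|X|$. Reordering a monomial involves only the modes that occur in it, so $|XY|\le c\,|X||Y|$ with $c$ depending only on the degrees. The \emph{symbol} $\bra\alpha X\ket\alpha=\sum c_{\mu\nu}\bar\alpha^\mu\alpha^\nu$ determines $X$. Finally,
\begin{align}
\|X\Pi_n\|&\le|X|\,(n+d)^{d/2},\label{eq:fock}\\
\|X\ket\alpha\|&\le c_d\,|X|\,(1+\|\alpha\|)^d .\label{eq:coh}
\end{align}
Here and below $c_d$ is a constant that depends only on $d$ and may change from line to line.

\section{Free-Lunch theorems for polynomial circuits}\label{sec:exact}

\subsection{Rigidity}

A nonlinear polynomial circuit turns some bright inputs into outputs of superlinear energy. We now show that this is incompatible with preserving the vacuum, even in a single output mode.

\begin{theorem}\label{th:rigid}
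Let $W$ be a polynomial unitary and $0\ne\phi\in\cF$. If the number of photons in mode $i$ of $W\phi$ is bounded, then
\begin{equation}\label{eq:lin}
W^\dagger a_iW=\sum_l u_{il}\,a_l
\end{equation}
for some $u_{il}\in\mathbb{C}$. In particular, if $W\phi\in\cF$ then $W$ is a passive interferometer up to a global phase.
\end{theorem}

\begin{proof}
Let $W$ have degree $d$, and put $B_l:=Wa_lW^\dagger$ and $\tB_l:=W^\dagger a_lW$. If $\ket\mu$ is a Fock component of $\phi$ with the largest total photon number, then $a^\mu\phi$ is a nonzero multiple of $\ket0$. Hence $W\ket0\propto B^\mu W\phi$ has at most $b$ photons in mode $i$, for some finite $b$. Since
\begin{equation}
Wp(a^\dagger)\ket0=p(B^\dagger)W\ket0 ,
\end{equation}
every vector in $W\cF_n$ has at most $b+dn$ photons in mode $i$. In other words, $W\Pi_nW^\dagger$ is dominated by the projector onto $\hat n_i\le b+dn$. For every state $\psi$ it follows that
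\begin{equation}
\Pr\nolimits_{W\psi}[\hat n_i>b+dn]\le\Pr\nolimits_\psi[\hat N>n].
\end{equation}
Summing over $n\ge0$ gives $\langle\hat n_i\rangle_{W\psi}\le b+d\langle\hat N\rangle_\psi$. For coherent states this implies
\begin{equation}
|\bra\alpha\tB_i\ket\alpha|^2\le\|a_iW\ket\alpha\|^2\le b+d\|\alpha\|^2 .
\end{equation}
The symbol of $\tB_i$ is thus a polynomial of at most linear growth, so $\tB_i=u\cdot a+v\cdot a^\dagger+w$ with constant $u,v,w$.

Now $a_i^{b+1}W\ket0=0$, and therefore $\tB_i^{b+1}\ket0=0$. The $(b+1)$-photon component of this vector is $(v\cdot a^\dagger)^{b+1}\ket0$, so $v=0$. The vector then equals $w^{b+1}\ket0$, so $w=0$.

If \eqref{eq:lin} holds for all $i$, the commutation relations make $(u_{il})$ unitary. Then $W$ fixes the vacuum up to a phase and transforms the creation operators as the corresponding interferometer does, which proves the last claim.
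\end{proof}

It is known that a unitary which preserves all Gaussian states is Gaussian~\cite{partha,chabaud}, and that a non-Gaussian unitary maps almost every coherent state to a non-Gaussian state~\cite{zz}. For polynomial unitaries, Theorem~\ref{th:rigid} shows that one input decides the matter. Indeed, composing with Gaussian unitaries shows that if any pure Gaussian input gives a Gaussian output, or an output of finite stellar rank, then the unitary is Gaussian. The theorem also shows that no finite cubic phase circuit acting on the vacuum leaves a mode in an exact single-photon state.

\subsection{Learning from $m+1$ coherent states}

\begin{theorem}\label{th:exact}
Let $U$ be a polynomial unitary on $m$ modes and let $S\subset\mathbb{C}^m$ be finite and nonempty.

(a) Suppose that $S$ is not contained in a complex affine hyperplane. If a polynomial unitary $V$ on $m+m'$ modes reproduces $U$ on the coherent states of $S$, then it reproduces $U$ on every input. For $m'=0$, $C_S(V,U)=0$ implies $V=e^{i\theta}U$.

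(b) If $S$ is contained in such a hyperplane, then $C_S(UG,U)=0$ for some non-scalar Gaussian unitary $G$.
\end{theorem}

\begin{proof}
Fix $\alpha_0\in S$.

(a) Let $W:=\cD(\alpha_0)^\dagger U^\dagger V\cD(\alpha_0)$, where $U$ and $\cD$ act on the first $m$ modes. Then $W$ is polynomial and
\begin{equation}
W(\ket{\beta}\otimes\ket0)=\ket\beta\otimes g_\beta ,\qquad\beta\in S-\alpha_0 .
\end{equation}
Taking $\beta=0$, Theorem~\ref{th:rigid} gives $W^\dagger a_iW=\sum_{l\le m+m'}u_{il}a_l$ for each $i\le m$. Its expectation in $\ket\beta\otimes\ket0$ is $\sum_{l\le m}u_{il}\beta_l=\beta_i$. The vectors $\beta$ span $\mathbb{C}^m$, so $u_{il}=\delta_{il}$ for $l\le m$. The commutation relations give $\sum_l|u_{il}|^2=1$, so the other entries vanish.

Hence $W$ commutes with $a_i$ and $a_i^\dagger$ for $i\le m$. Applying polynomials in these creation operators to the vacuum gives $W(\phi\otimes\ket0)=\phi\otimes g_0$ for all $\phi\in\cF$, and by continuity for all $\phi$. Therefore $V(\phi\otimes\ket0)=U\phi\otimes g_0$.

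(b) Choose a unit vector $v$ orthogonal to $S-\alpha_0$, and let $\hat n_v$ count the photons in the mode $v$. Then $G=\cD(\alpha_0)e^{i\pi\hat n_v}\cD(\alpha_0)^\dagger$ fixes every training state.
\end{proof}

The smallest faithful training set therefore has exactly $m+1$ coherent states, for every polynomial target. A convenient choice is
\begin{equation}\label{eq:star}
S_s:=\{0,se_1,\dots,se_m\},\qquad0<s\le1 ,
\end{equation}
which consists of the vacuum and one weak pulse in each input port. Agreement on an entangled coherent-Fock state $\mathfrak r^{-1/2}\sum_{j=1}^{\mathfrak r}\ket{\alpha_j}\ket j$ implies agreement on each $\ket{\alpha_j}$. Hence $\lceil(m+1)/\mathfrak r\rceil$ such states suffice, and the reduction by entanglement found in Ref.~\cite{vhs} for Gaussian targets extends to all polynomial circuits.

The two-mode squeezed state cost of Ref.~\cite{vhs} uses a single training state, at the price of $m$ reference modes. For polynomial circuits a single state suffices without any entanglement.

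\begin{corollary}\label{cor:one}
Let $\phi\propto\bigotimes_{i=1}^m(\ket0+t_i\ket1)$ with distinct $t_i>0$. If $U$ and $V$ are polynomial unitaries on $m$ modes and $U\phi\propto V\phi$, then $V=e^{i\theta}U$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:rigid}, $V^\dagger U$ is passive. It therefore defines a unitary change of variables that preserves $\prod_i(1+t_iz_i)$. By unique factorization this change permutes the linear forms $t_iz_i$. Their norms are distinct, so it fixes each of them.
\end{proof}

\section{Imperfect training}\label{sec:robust}

\subsection{Generalization bound}

The proof of Theorem~\ref{th:rigid} uses arbitrarily high energies, where a small training error could be greatly amplified. The next lemma, proved in Appendix~\ref{app:rigid}, controls this amplification. Its main step shows that if $W$ preserves the vacuum up to an error $\epsilon$, then the photon distribution of $W\ket0$ decays exponentially up to a photon number that is a power of $1/\epsilon$. The energy argument can be run in that whole range.

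\begin{lemma}\label{lem:robust}
Let $W\in\cP_m(D,\Lambda)$ and $\epsilon^2:=1-|\bra0W\ket0|^2$. Every normally ordered coefficient of $W^\dagger a_iW$, other than those of $a_1,\dots,a_m$, has modulus at most
\begin{equation}
c_D\,m\Lambda^2\,\epsilon^{1/(D(D+6))}.
\end{equation}
\end{lemma}

We write $x\lesssim y$ for $x\le c_d\,(m\Lambda n/s)^{c_d}\,y$. At fixed degree, the hidden factor is polynomial in the number of modes and in all the other parameters.

\begin{theorem}\label{th:robust}
For all $U,V\in\cP_m(d,\Lambda)$ and the training set \eqref{eq:star},
\begin{equation}\label{eq:gen}
R_n(V,U)\lesssim C_{S_s}(V,U)^{1/(5d^4)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $W:=V^\dagger U$, with its phase chosen so that $\bra0W\ket0\ge0$. Substituting one polynomial into another shows that $W\in\cP_m(D,c_d\Lambda^{d+1})$ with $D=d^2$. Let $\epsilon^2$ be the largest of the $m+1$ training infidelities, so that $\epsilon^2\le(m+1)C_{S_s}$, and put $\zeta:=\epsilon^{1/(D(D+6))}\ge\epsilon$.

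We first show that $E_i:=W^\dagger a_iW-a_i$ is small. For $\alpha\in S_s$, the operator $X=W^\dagger a_iW-\alpha_i$ annihilates $W^\dagger\ket\alpha$, and $\ket\alpha$ lies within $\epsilon$ of a multiple of that vector. By \eqref{eq:coh},
\begin{equation}\label{eq:means}
|\bra\alpha E_i\ket\alpha|=|\bra\alpha X\ket\alpha|\le\epsilon\,\|X^\dagger\ket\alpha\|\lesssim\epsilon .
\end{equation}
By Lemma~\ref{lem:robust}, all coefficients of $E_i$ except those of $a_1,\dots,a_m$ are $\lesssim\zeta$. There are at most $(2m+1)^D$ coefficients, so \eqref{eq:means} at $\alpha=se_l$ shows that the coefficient of $a_l$ is also $\lesssim\zeta$. Thus $|E_i|\lesssim\zeta$.

Next let $\Delta:=W-1$, let $P_k$ project onto exactly $k$ photons, and put $g_k:=\|P_k\Delta P_k\|$. We have $g_0\le\epsilon^2$ and $a_i\Delta=\Delta a_i+WE_i$. For a unit vector $\phi$ with exactly $k\ge1$ photons, $\sum_i\|a_i\phi\|^2=k$, and so
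\begin{align}
\sqrt k\,\|P_k\Delta\phi\|&=\Big(\sum_i\|P_{k-1}a_i\Delta\phi\|^2\Big)^{1/2}\nonumber\\
&\le\sqrt k\,g_{k-1}+\Big(\sum_i\|E_i\phi\|^2\Big)^{1/2}.
\end{align}
With \eqref{eq:fock}, this gives $g_k\lesssim\zeta$ for all $k\le n$. Unitarity gives $\|\Delta\phi\|^2=-2\,\mathrm{Re}\bra\phi\Delta\ket\phi$, and hence $\|\Delta P_k\|^2\le2g_k$. Therefore
\begin{equation}
R_n(V,U)\le\|\Delta\Pi_n\|^2\le2\sum_{k\le n}g_k\lesssim\zeta .
\end{equation}
The claim follows because $2d^2(d^2+6)\le5d^4$ for $d\ge2$.
\end{proof}

The proof bounds an operator norm, so it also covers test states entangled with a reference system. The bound holds simultaneously for all hypotheses, regardless of how the optimizer finds them. By the union bound, $C_S$ is at most $m$ times the local coherent state cost of Ref.~\cite{vhs}, so \eqref{eq:gen} holds for that cost as well.

\subsection{Learning from heterodyne data}

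Theorem~\ref{th:robust} allows us to count shots as well as distinct training states. The hypothesis does not have to be implemented in hardware.

\begin{corollary}\label{cor:het}
Let $U$ be an unknown member of a known family contained in $\cP_m(d,\Lambda)$, and let $0<\eta,\delta<1$. Heterodyne detection of the states $U\ket\alpha$, $\alpha\in S_s$, with a total of
\begin{equation}
\lesssim\eta^{-10d^4}\log(2/\delta)
\end{equation}
shots, suffices to select a member $V$ with $R_n(V,U)\le\eta$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Define
\begin{align}
H_\alpha(V)&:=\sum_iV(a_i-\alpha_i)^\dagger(a_i-\alpha_i)V^\dagger ,\\
h(V)&:=\sum_{\alpha\in S_s}\bra\alpha U^\dagger H_\alpha(V)U\ket\alpha .
\end{align}
Then $h(U)=0$. Also $h(V)\ge C_{S_s}(V,U)$, since $H_\alpha(V)\ge1-V\ket\alpha\!\bra\alpha V^\dagger$.

In antinormal order, $H_\alpha(V)$ is a combination of $\lesssim1$ monomials $a^\mu a^{\dagger\nu}$ of degree at most $2d$, with coefficients $\lesssim1$. If $z$ is the heterodyne outcome on $U\ket\alpha$, then $z^\mu\bar z^\nu$ has mean $\langle a^\mu a^{\dagger\nu}\rangle$. Its second moment is $\langle a^{\mu+\nu}a^{\dagger(\mu+\nu)}\rangle$, which is $\lesssim1$ by \eqref{eq:poly} and \eqref{eq:coh}. Median-of-means estimation of these moments, with $\lesssim\xi^{-2}\log(2/\delta)$ shots, therefore gives with probability $1-\delta$ an estimate $\hat h$ such that $|\hat h(V)-h(V)|\le\xi$ for all $V$ at once.

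Select any $V$ with $|\hat h(V)|\le\xi$. One exists, namely $U$, and any such $V$ has $C_{S_s}(V,U)\le2\xi$. By Theorem~\ref{th:robust}, some $\xi$ with $1/\xi\lesssim\eta^{-5d^4}$ ensures $R_n(V,U)\le\eta$.
\end{proof}

In particular, polynomially many shots suffice for any constant number of cubic layers with all-to-all Gaussian mixing and polynomially bounded gate parameters. One could instead interpolate the symbols of $U^\dagger a_iU$ directly, but that takes of order $m^d$ different coherent states. The content of Corollary~\ref{cor:het} is that the same $m+1$ states serve for every $d$.

\subsection{The price of depth}

Depth does not enlarge the training set, but it does raise the precision to which one must train. The following theorem, proved in Appendix~\ref{app:lower}, shows that this is unavoidable.

\begin{theorem}\label{th:lower}
Fix $m$, $s$ and an integer $k\ge1$, and let $d=3(2k+1)^4$. There are a constant $\Lambda$ and circuits $W_t\in\cP_m(d,\Lambda)$, $|t|\le1$, such that as $t\to0$
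\begin{align}
C_{S_s}(W_t,1)&=O(t^{2k+2}),\\
R_1(W_t,1)&\ge(2s^2-o(1))\,t^2 .
\end{align}
Consequently, any learner that receives only copies of the training outputs, and attains $R_1\le\eta$ with probability $2/3$ on $\cP_m(d,\Lambda)$, needs $\Omega(\eta^{-(k+1)})$ copies as $\eta\to0$, whatever measurement it performs.
\end{theorem}

Since $k+1>d^{1/4}/3$, the best exponent in \eqref{eq:gen} lies between $1/(5d^4)$ and $O(d^{-1/4})$. Likewise, the optimal number of shots scales with the accuracy as $(1/\eta)^{d^{\Theta(1)}}$.

\section{A No-Free-Lunch theorem for Kerr circuits}\label{sec:kerr}

The layered ansatz of Refs.~\cite{arrazola,vhs} uses Kerr gates $e^{-i\chi\hat n_i^2}$, which are not polynomial unitaries in general. We call a finite product of Gaussian and Kerr gates a \emph{Kerr circuit}. The single-mode numerics of Ref.~\cite{vhs} might suggest that $2m$ coherent states determine these circuits too. At unrestricted depth this is false for every $m\ge3$.

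\begin{theorem}\label{th:kerr}
Let $U$ be a Kerr circuit on $m$ modes and let $S\subset\mathbb{C}^m$ be finite and nonempty.

(a) If $m\ge2$ and $|S|\le m(m+1)/2$, there is a Kerr circuit $V$ on $m$ modes with $C_S(V,U)=0$ and $V\phi\perp U\phi$ for some state $\phi$.

(b) If $|S|=k\ge2$, there is a Kerr circuit with $k-1$ vacuum ancillas that reproduces $U$ on the states of $S$ but not on every input.
\end{theorem}

\begin{proof}
We first build a gate on $j\ge2$ modes that acts trivially unless every mode holds an odd number of photons. We combine the periodicity of Kerr gates at rational angles~\cite{yurke} with the use of commutators to compute conjunctions~\cite{barrington}. Write an odd photon number as $n_i=2l_i+1$. The gate
\begin{equation}
X_1:=e^{i\pi\hat n_1^2/4}e^{-i\pi\hat n_1/2}
\end{equation}
equals $1$ for even $n_1$ and $e^{-i\pi/4}(-1)^{l_1}$ for odd $n_1$.

Let $\hat n_\pm$ be the number operators of the modes $(a_j\pm a_{j+1})/\sqrt2$, and define the Kerr circuit
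\begin{equation}
\Sigma_j:=e^{i\pi\hat n_+^2/2}e^{i\pi\hat n_-^2/2}.
\end{equation}
Each factor is $1$ on even and $i$ on odd photon numbers. If $n_j+n_{j+1}$ is odd, then $\Sigma_j=i$. If it is even, then $\Sigma_j=(-1)^{\hat n_-}$, which swaps modes $j$ and $j+1$. In both cases the parity of every mode is preserved.

Define $X_{j+1}:=X_j^\dagger\Sigma_jX_j\Sigma_j^\dagger$. We claim that, for $j\ge2$,
\begin{equation}\label{eq:X}
X_j=\begin{cases}(-1)^{l_{j-1}+l_j}&\text{if $n_1,\dots,n_j$ are all odd},\\1&\text{otherwise}.\end{cases}
\end{equation}
This follows by induction, one parity sector at a time. If one of $n_1,\dots,n_j$ is even, then $X_j=1$. If they are all odd and $n_{j+1}$ is even, then $\Sigma_j$ is a scalar. In either case $X_{j+1}=1$. In the remaining case $\Sigma_j$ exchanges $l_j$ and $l_{j+1}$, which gives $X_{j+1}=(-1)^{l_j+l_{j+1}}$. By \eqref{eq:X}, $X_j$ fixes every state in which one of its $j$ modes is empty.

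(a) Divide $S$ into sets $S^{(1)},\dots,S^{(m)}$ with $|S^{(i)}|\le m-i+1$. Choose unit vectors $v_1,\dots,v_m$ in turn, with $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all differences of points of $S^{(i)}$. This imposes at most $m-1$ independent linear conditions on $v_i$. Then $\langle v_i,\alpha\rangle$ equals a constant $\beta_i$ on $S^{(i)}$.

Let $G$ be the interferometer and displacement that send the amplitudes $\alpha$ to $(\langle v_i,\alpha\rangle-\beta_i)_i$. For each training state, $G$ leaves some mode empty. Hence $W=G^\dagger X_mG$ fixes all the training states. Take $V=UW$, and let $\phi$ be an equal superposition of a $+1$ and a $-1$ eigenvector of $W$.

(b) Let $\beta_1,\dots,\beta_k$ be the first coordinates of the points of $S$. Let $G$ split mode $1$ equally over itself and the ancillas, and then displace the $j$th of these $k$ modes by $-\beta_j/\sqrt k$. On the input $\ket\alpha\otimes\ket0$, they acquire amplitudes $(\alpha_1-\beta_j)/\sqrt k$. With $X_k$ acting on these modes, $W=G^\dagger X_kG$ fixes $\ket\alpha\otimes\ket0$ for every $\alpha\in S$.

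Suppose that $V=UW$ reproduced $U$ on every input. By linearity the final ancilla vector would be independent of the input, and hence equal to $\ket0$. Then $X_k$ would fix $G(\ket\alpha\otimes\ket0)$ for all $\alpha$. But if $\alpha_1\notin\{\beta_1,\dots,\beta_k\}$, every Fock amplitude on the $k$ modes is nonzero, which contradicts \eqref{eq:X}.
\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that the training set which determines a Gaussian unitary also determines every circuit of Gaussian and polynomial phase gates. The vacuum output alone fixes such a circuit up to an interferometer at its input, and the other $m$ states fix the interferometer. Entangled training data are not needed to keep the training set small for these circuits. The complexity of the target appears instead in the required precision, as Theorems~\ref{th:robust} and~\ref{th:lower} show.

Theorems~\ref{th:exact} and~\ref{th:kerr} separate the two standard universal gate sets. In the same model, with vacuum ancillas, one requires $m+1$ coherent states and the other admits no finite faithful set. This is relevant when choosing an ansatz, since only for the first does a vanishing cost on a fixed finite training set certify the result at every depth.

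Several questions remain. Corollary~\ref{cor:het} bounds the number of shots, and we have not given an efficient search for the hypothesis. Our upper and lower bounds on the exponent are different powers of $d$. Theorem~\ref{th:robust} assumes a unitary hypothesis, and a version with discarded ancillas would cover lossy hardware. Finally, we do not know whether any finite set of coherent states determines all Kerr circuits without ancillas. In particular, it is open whether two states suffice at every depth for a single mode.

\begin{thebibliography}{99}
\bibitem{khatri} S. Khatri \emph{et al.}, Quantum-assisted quantum compiling, Quantum \textbf{3}, 140 (2019).
\bibitem{arrazola} J. M. Arrazola \emph{et al.}, Machine learning method for state preparation and gate synthesis on photonic quantum computers, Quantum Sci. Technol. \textbf{4}, 024004 (2019).
\bibitem{vhs} T. Volkoff, Z. Holmes and A. Sornborger, Universal compiling and (No-)Free-Lunch theorems for continuous variable quantum learning, arXiv:2105.01049.
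\bibitem{poland} K. Poland, K. Beer and T. J. Osborne, No free lunch for quantum machine learning, arXiv:2003.14103.
\bibitem{sharma} K. Sharma \emph{et al.}, Reformulation of the No-Free-Lunch theorem for entangled datasets, Phys. Rev. Lett. \textbf{128}, 070501 (2022).
\bibitem{caro} M. C. Caro \emph{et al.}, Generalization in quantum machine learning from few training data, Nat. Commun. \textbf{13}, 4919 (2022).
\bibitem{vs} T. J. Volkoff and A. T. Sornborger, Learning linear optical circuits with coherent states, arXiv:2304.00107.
\bibitem{fanizza} M. Fanizza, V. Iyer, J. Lee, A. A. Mele and F. A. Mele, Efficient learning of bosonic Gaussian unitaries, arXiv:2510.05531.
\bibitem{zz} X. Zhao and Q. Zhuang, Efficient learning of bosonic unitaries beyond the Gaussian class, arXiv:2607.27534.
\bibitem{lobino} M. Lobino \emph{et al.}, Complete characterization of quantum-optical processes, Science \textbf{322}, 563 (2008).
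\bibitem{pereira} J. L. Pereira, Q. Zhuang and L. Banchi, Out-of-distribution generalisation for learning quantum channels with low-energy coherent states, arXiv:2502.04454.
\bibitem{lb} S. Lloyd and S. L. Braunstein, Quantum computation over continuous variables, Phys. Rev. Lett. \textbf{82}, 1784 (1999).
\bibitem{gkp} D. Gottesman, A. Kitaev and J. Preskill, Encoding a qubit in an oscillator, Phys. Rev. A \textbf{64}, 012310 (2001).
\bibitem{partha} K. R. Parthasarathy, The symmetry group of Gaussian states in $L^2(\mathbb{R}^n)$, arXiv:1101.5041.
\bibitem{chabaud} U. Chabaud, D. Markham and F. Grosshans, Stellar representation of non-Gaussian quantum states, arXiv:1907.11009.
\bibitem{yurke} B. Yurke and D. Stoler, Generating quantum mechanical superpositions of macroscopically distinguishable states via amplitude dispersion, Phys. Rev. Lett. \textbf{57}, 13 (1986).
\bibitem{barrington} D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$, J. Comput. Syst. Sci. \textbf{38}, 150 (1989).
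\bibitem{bhc} K. R. Brown, A. W. Harrow and I. L. Chuang, Arbitrarily accurate composite pulse sequences, Phys. Rev. A \textbf{70}, 052318 (2004).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Robust rigidity: proof of Lemma~\ref{lem:robust}}\label{app:rigid}

By Theorem~\ref{th:rigid} we may assume $\epsilon>0$. As before, $B_i=Wa_iW^\dagger$ and $\tB_i=W^\dagger a_iW$. Put $\psi:=W\ket0$, so that $B_i\psi=0$. For an integer $K\ge1$ define
\begin{equation}
r:=(D+1)^2,\qquad M:=5D^2K,\qquad\lambda:=\Lambda(M+D)^{D/2},\qquad L:=(m+1)\lambda .
\end{equation}
Since $D\ge2$, both $rK+2D^2$ and $rK+2DK$ are at most $M$. By \eqref{eq:fock}, the operators $B_i$, $\tB_i$ and their adjoints have norm at most $\lambda$ on $\cF_M$. In Steps 2 to 4 we assume that
\begin{equation}\label{eq:small}
\epsilon\le L^{-(D+6)} ,
\end{equation}
and in Step 5 we choose $K$.

For a polynomial $p$ in $m$ variables, let $|p|$ be the sum of the moduli of its coefficients. The vectors $a^{\dagger\mu}\ket0$ are orthogonal and have norm at least $1$, so the Cauchy-Schwarz inequality gives
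\begin{equation}\label{eq:l1}
|p|\le(m+1)^{(\deg p)/2}\,\|p(a^\dagger)\ket0\| .
\end{equation}

\paragraph*{Step 1. An equation for $\psi$.}
Let $v:=\tB_i\ket0\in\cF_D$. The operator $\tB_i$ annihilates $W^\dagger\ket0$, and $\|\ket0-cW^\dagger\ket0\|=\epsilon$ for a suitable scalar $c$. Thus $\|v\|^2=\langle\tB_i^\dagger v,\ket0-cW^\dagger\ket0\rangle\le\epsilon\|\tB_i^\dagger v\|$. By \eqref{eq:fock},
\begin{equation}\label{eq:creation}
\|\tB_i\ket0\|\le\Lambda(2D)^{D/2}\epsilon\le\lambda\epsilon .
\end{equation}
This already proves the lemma for the constant term and the coefficients of $a_1^\dagger,\dots,a_m^\dagger$. It remains to bound the coefficients of degree at least two.

Write $\tB_i\ket0=y_i(a^\dagger)\ket0$ with $\deg y_i\le D$. Applying $W$ gives
\begin{equation}\label{eq:psi}
a_i\psi=Y_i\psi,\qquad Y_i:=y_i(B^\dagger)\in\cA_{D^2}.
\end{equation}
By \eqref{eq:l1} and \eqref{eq:creation},
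\begin{equation}\label{eq:Y}
\|Y_i\Pi_{M-D^2}\|\le|y_i|\lambda^D\le(m+1)^{D/2}\lambda^{D+1}\epsilon .
\end{equation}

\paragraph*{Step 2. Decay of the photon distribution.}
Put $\psi_j:=\Pi_j\psi$ and $\tau(j):=\|\psi-\psi_j\|$, so that $\tau(j)\le\epsilon\le1/2$. Fix $r\le j\le rK$ and let $Q:=\Pi_j-\Pi_{j-2D}$. Since $\sum_iB_i^\dagger B_i=W\hat NW^\dagger\ge1-\ket\psi\!\bra\psi$,
\begin{equation}
\sum_i\|B_i\psi_j\|^2\ge\|\psi_j\|^2-\|\psi_j\|^4\ge\tfrac12\tau(j)^2 .
\end{equation}
The vector $B_i\psi_j=-B_i(\psi-\psi_j)$ has no component in $\cF_{j-D}$, whereas $B_i\psi_{j-2D}$ lies in $\cF_{j-D}$. Hence $B_i\psi_j=(1-\Pi_{j-D})B_iQ\psi$, and so
\begin{equation}\label{eq:gap}
\tau(j)\le\sqrt{2m}\,\lambda\,\|Q\psi\| .
\end{equation}

The range of $Q$ is orthogonal to the vacuum, and $a_iQ=Q'a_i$ with $Q':=\Pi_{j-1}-\Pi_{j-2D-1}$. By \eqref{eq:psi},
\begin{equation}
\|Q\psi\|^2\le\sum_i\|a_iQ\psi\|^2=\sum_i\|Q'Y_i\psi\|^2 .
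\end{equation}
The operator $Y_i$ changes the photon number by at most $D^2$. Only the components of $\psi$ with between $j-r+1$ and $j-1+D^2$ photons therefore contribute to $Q'Y_i\psi$. Their sum has norm at most $\tau(j-r)$ and lies in $\cF_{M-D^2}$. Combining \eqref{eq:Y} and \eqref{eq:gap}, we obtain
\begin{equation}
\tau(j)\le\sqrt2\,m(m+1)^{D/2}\lambda^{D+2}\epsilon\,\tau(j-r)\le\epsilon L^{D+2}\,\tau(j-r).
\end{equation}
Iterating over $j=r,2r,\dots,rK$ gives
\begin{equation}\label{eq:tail}
\tau(rK)\le(\epsilon L^{D+2})^K .
\end{equation}

\paragraph*{Step 3. $W$ nearly maps $\cF_K$ into $\cF_M$.}
Let $\phi=p(a^\dagger)\ket0$ be a unit vector in $\cF_K$ and put $G:=p(B^\dagger)$. Then $W\phi=G\psi$, and $\chi:=G\psi_{rK}$ lies in $\cF_M$. We have
\begin{equation}
\|W\phi-\chi\|^2=\langle\psi-\psi_{rK},G^\dagger G(\psi-\psi_{rK})\rangle\le\tau(rK)\left(\|G^\dagger G\psi\|+\|G^\dagger G\psi_{rK}\|\right).
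\end{equation}
The first norm equals $\|p(a^\dagger)^\dagger p(a^\dagger)\ket0\|\le|p|^2K^K\le|p|^2\lambda^{2K}$. The second is also at most $|p|^2\lambda^{2K}$, because each term has at most $2K$ factors $B_i$ or $B_i^\dagger$ and all intermediate vectors lie in $\cF_{rK+2DK}\subset\cF_M$. By \eqref{eq:l1}, \eqref{eq:tail} and \eqref{eq:small},
\begin{equation}\label{eq:chi}
\|W\phi-\chi\|^2\le2(m+1)^K\lambda^{2K}\tau(rK)\le(\epsilon L^{D+4})^K\le L^{-2K}\le\lambda^{-2}.
\end{equation}

\paragraph*{Step 4. Linear growth of the symbol.}
Let $\phi$ and $\chi$ be as in Step 3, so that $\|\chi\|\le2$. For any unit vector $\phi'\in\cF_{K+D}$, Eq.~\eqref{eq:chi} gives
\begin{equation}
|\langle\phi',\tB_i\phi\rangle|\le|\langle W\phi',a_i\chi\rangle|+|\langle W\tB_i^\dagger\phi',W\phi-\chi\rangle|\le2\sqrt M+1 .
\end{equation}
Since $\tB_i\phi\in\cF_{K+D}$, it follows that $\|\tB_i\Pi_K\|\le3\sqrt M$.

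Suppose now that $K\ge\Lambda$ and $\|\alpha\|^2\le K/4$. Markov's inequality applied to $2^{\hat N}$ gives $\|(1-\Pi_K)\ket\alpha\|^2\le2^{-K}e^{K/4}\le e^{-2K/5}$. By \eqref{eq:coh},
\begin{equation}\label{eq:symbol}
|\bra\alpha\tB_i\ket\alpha|\le3\sqrt M+c_D\Lambda K^{D/2}e^{-K/5}\le c_D\sqrt K .
\end{equation}
A given monomial of $\tB_i$, of degree $k$, involves at most $D$ modes. Set the other amplitudes to zero and rescale the ball $\|\alpha\|^2\le K/4$ to the unit ball. On polynomials of degree at most $D$ in at most $2D$ real variables, all norms are equivalent. Thus \eqref{eq:symbol} bounds the coefficient of this monomial by $c_DK^{(1-k)/2}$. For $k\ge2$ this is at most $c_DK^{-1/2}$.

\paragraph*{Step 5. Choice of $K$.}
Since $M+D\le6D^2K$, condition \eqref{eq:small} holds whenever
\begin{equation}
K\le\kappa:=\frac1{6D^2}\left(\frac{\epsilon^{-1/(D+6)}}{(m+1)\Lambda}\right)^{2/D}.
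\end{equation}
If $\kappa\ge2\Lambda$, take $K=\lfloor\kappa\rfloor\ge\kappa/2\ge\Lambda$. Step 4 then bounds the coefficients of degree at least two by $c_D\kappa^{-1/2}$. If $\kappa<2\Lambda$, they are trivially at most $\Lambda\le\sqrt2\Lambda^{3/2}\kappa^{-1/2}$. In both cases they are at most
\begin{equation}
c_D\Lambda^{3/2}\big((m+1)\Lambda\big)^{1/D}\epsilon^{1/(D(D+6))}\le c_D\,m\Lambda^2\epsilon^{1/(D(D+6))} ,
\end{equation}
which proves the lemma. \hfill$\square$

\section{Circuits that nearly fix the training set: proof of Theorem~\ref{th:lower}}\label{app:lower}

The circuits act only on the first mode, which every training state leaves in either $\ket0$ or the coherent state $\ket{s}$. Write $a=a_1$ and
\begin{equation}
Z:=a(a-s),\qquad x_l:=e^{-il}a+e^{il}a^\dagger\quad(l=0,\dots,4).
\end{equation}
The operator $Z$ annihilates all the training states. We will approximate an evolution generated by operators of the form $Z^\dagger hZ$, cancelling errors order by order as in composite pulse sequences~\cite{bhc}. The following lemma allows all orders to be cancelled with a fixed number of gates.

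\begin{lemma}\label{lem:decomp}
Let $H\in\cA_j$ be a Hermitian single-mode operator. There are real polynomials $f_l$ of degree at most $j$, and a Hermitian polynomial $h$ in $a$ and $a^\dagger$, such that $H=\sum_{l=0}^3f_l(x_l)+Z^\dagger hZ$. If $j\le4$, one can also write $H=\sum_{l=0}^4f_l(x_l)$ with real $f_l$ of degree at most $j$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Modulo $\cA_{j-1}$,
\begin{equation}
x_l^j=\sum_{b=0}^j\binom jb e^{il(j-2b)}a^{\dagger(j-b)}a^b .
\end{equation}
The numbers $e^{i(j-2b)}$, $0\le b\le j$, are distinct because $\pi$ is irrational. The corresponding Vandermonde system shows that some combination $\sum_{l=0}^3w_lx_l^j$ matches the degree-$j$ coefficients of $H$ with $b\in\{0,1,j-1,j\}$. Since $H$ is Hermitian, these equations are invariant under conjugating $w$ and replacing $b$ by $j-b$. We may therefore take $w$ real.

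Every degree-$j$ term of $H-\sum_lw_lx_l^j$ contains at least two creation and two annihilation operators. These terms agree modulo $\cA_{j-1}$ with $Z^\dagger hZ$ for a Hermitian $h\in\cA_{j-4}$, where $h=0$ if $j<4$. The remainder is Hermitian and of lower degree, which completes the induction. For $j\le4$, five quadratures match all $j+1$ leading coefficients, so no term $Z^\dagger hZ$ is needed.
\end{proof}

Consider the five-gate circuit
\begin{equation}
W_t:=\prod_{l=0}^4\exp\Big(i\sum_{j=1}^kt^jf_{l,j}(x_l)\Big),
\end{equation}
where the $f_{l,j}$ are real polynomials of degree at most $2j+2$. As a formal power series in $t$, the Baker-Campbell-Hausdorff formula gives $W_t=\exp(i\sum_jt^jH_j)$ with
\begin{equation}
H_j=\sum_lf_{l,j}(x_l)+H_j'\qquad(j\le k).
\end{equation}
Here $H_1'=0$, and $H_j'$ is Hermitian and depends only on the $f_{l,j'}$ with $j'<j$. Because $[\cA_b,\cA_{b'}]\subset\cA_{b+b'-2}$, we have $H_j'\in\cA_{2j+2}$.

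By the second part of Lemma~\ref{lem:decomp}, choose the $f_{l,1}$ so that $H_1=Z^\dagger Z$. For $j=2,\dots,k$ in turn, set $f_{4,j}=0$ and use the first part to choose $f_{0,j},\dots,f_{3,j}$ so that $H_j=Z^\dagger h_jZ$. A gate $e^{if(x_l)}$ has degree at most $\max(1,\deg f-1)$. Four of the gates thus have degree at most $2k+1$ and the fifth has degree at most $3$. Hence $W_t\in\cP_m(d,\Lambda)$ with $d=3(2k+1)^4$ and one $\Lambda$ for all $|t|\le1$.

Each gate depends smoothly on $t$ as a map of Schwartz space, so the formal series is the Taylor series of $W_t\phi$ for every Schwartz vector $\phi$. The operators $H_1,\dots,H_k$ annihilate the training states. Therefore $W_t\ket\alpha=\ket\alpha+O(t^{k+1})$ for $\alpha\in S_s$, and $C_{S_s}(W_t,1)=O(t^{2k+2})$. On the other hand, in the Fock basis,
\begin{equation}
Z^\dagger Z\ket1=s^2\ket1-\sqrt2\,s\ket2 ,
\end{equation}
so the infidelity of $W_t$ on a single photon is $2s^2t^2+O(t^3)$.

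For the last assertion, choose $t$ so that $\eta=s^2t^2/4$. The quantity $\sqrt{R_1}$ is a maximum of trace distances and obeys the triangle inequality. For small $\eta$, no hypothesis can therefore have risk at most $\eta$ for both of the targets $1$ and $W_t$, and a successful learner distinguishes these targets. Even if it is given $J$ copies of each training output, the two joint states have infidelity at most $J(m+1)C_{S_s}(W_t,1)=O(Jt^{2k+2})$. Distinguishing them with probability $2/3$ requires $J=\Omega(t^{-2k-2})=\Omega(\eta^{-(k+1)})$. \hfill$\square$

\end{document}
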